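\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}

\title{Anomalous Exponents for the Schr\"odinger Bridge\\ with Rare Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Schr\"odinger bridge of a diffusion that changes regime at a small rate $\delta$, and ask how often the bridge switches when the endpoint data do not force it to. For compactly supported marginals the probability of a switch is of order $\delta$. For marginals with Gaussian tails we prove that it is $\delta^{\gamma+o(1)}$, where $\gamma$ is a minimum cycle ratio that can take any value in $(0,1]$. This follows from a large deviation principle whose rate function is the unique balanced solution of a min-plus Schr\"odinger system. The same rate function gives the exponent of the spectral gap of the linearized Sinkhorn iteration, which can be smaller or larger than in the compact case. For a two-regime Gaussian model we find the exact order of the switching probability, including at the transition. We also compute the exponent when the terminal regime is hidden.
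\end{abstract}

\section{Introduction}

The Schr\"odinger bridge is the path measure of least entropy, relative to a reference process, among those with two given endpoint laws \cite{Leonard}. Zlotchevski and Chen \cite{ZC} developed the theory for references that carry a regime $I_t\in\I=\{1,\dots,m\}$ besides a position $X_t\in\R^d$. Eichinger, Kazeykina, Ren and Wang \cite{EKRW} proved that the associated Sinkhorn algorithm converges exponentially in relative entropy for compactly supported marginals. They also introduced a variant in which the terminal regime is not observed. In their motivating application the regime is a clinical state, so the switches of the bridge are the changes of state that the method infers from the data.

Regimes are often persistent. We therefore let $\delta$ be small and take as reference the law $P^\delta$ of the process $Z=(X,I)$ given by
\begin{equation}\label{eq:model}
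dX_t=b_{I_t}(t,X_t)\,dt+\sigma_{I_t}\,dW_t,\qquad
I\text{ jumps from $i$ to $j$ at rate }\delta\lambda_{ij}(t,X_t).
\end{equation}
For probability measures $\rho,\mu$ on $E=\R^d\times\I$, let $Q^\delta$ minimize $\mathcal H(Q\mid P^\delta)$ subject to $Z_0\sim\rho$ and $Z_T\sim\mu$. Suppose that every regime has the same mass under $\rho$ as under $\mu$. The data can then be explained without a single switch. How large is
\[
q(\delta):=Q^\delta(\text{$I$ switches at least once})\,?
\]

One expects $q(\delta)$ to be of order $\delta$, and in the compact setting of \cite{EKRW} it is. For Gaussian marginals this can fail by a power of $\delta$. Take two regimes of mass $1/2$, standard Brownian motion in both, and $T=1$. Let regime $1$ go from $\mathcal N(0,6)$ to $\mathcal N(0,1)$, and regime $2$ from $\mathcal N(0,1)$ to $\mathcal N(0,6)$. We show that
\[
q(\delta)\asymp\delta^{1/4}\bigl(\log(1/\delta)\bigr)^{-1/2}.
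\]
The mechanism is as follows. A switch costs about $\log(1/\delta)$ units of entropy, but it can save a particle at distance $R$ from the origin a transport cost of order $R^2$. Switching thus becomes competitive at distances of order $\sqrt{\log(1/\delta)}$, where the available mass is a power of $\delta$. Since the regime masses are fixed, this flow must be returned, and in the example it returns through the bulk.

We determine the exponent in any dimension, for any number of regimes with different volatility matrices, and for general marginals with tails of Gaussian order. Theorem~\ref{thm:ldp} gives a large deviation principle on the scale $\sqrt{\log(1/\delta)}$, and with it an exponent for the flow between each pair of regimes. Theorem~\ref{thm:exponent} expresses the exponent of $q(\delta)$ as a minimum cycle ratio. Theorem~\ref{thm:gap} identifies the exponent of the linearized Sinkhorn rate. The spectral gap is of order $\delta$ for compact supports, while it is $\delta^{1/4+o(1)}$ in the example above and $\delta^{11/8+o(1)}$ in an example with three regimes. Theorem~\ref{thm:partial} treats a hidden terminal regime.

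Large deviations for entropic optimal transport were established by Bernton, Ghosal and Nutz \cite{BGN} (see also \cite{NW}) and extended to path space in \cite{Kato,NN}. In these works the noise vanishes, the marginals are fixed, and the rate function is built from Kantorovich potentials. After our rescaling both marginals collapse to points at the speed of the large deviation principle. The limiting transport problem then does not determine the rate function, and the main difficulty is to prove that the rate function is unique. We take from \cite{BGN} the use of cyclical invariance. A scaling close to ours appears in Huang's study of well-separated Gaussian mixtures \cite{Huang}, where matched weights and a cycle condition give an exponentially small bound on the error of a componentwise approximation.

The limiting system has finite-dimensional relatives: matrix scaling to prescribed row and column maxima \cite{RSS}, and max-balancing of weighted graphs \cite{SS}. Our balance condition is the cut condition of \cite{SS}. The reduction to finitely many constants and cycles is in the spirit of Freidlin--Wentzell theory \cite{FW}. The low-temperature limit of discrete entropic transport is studied in \cite{CSM}, and that of the discrete Sinkhorn algorithm in \cite{Wang}. Exponential convergence of the algorithm for unbounded marginals is proved in \cite{Eckstein,CCGT}, under tail or semiconcavity conditions. To our knowledge, the rare-switching limit of the bridge has not been considered before.

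Section~\ref{sec:main} describes the setting and states the results. Section~\ref{sec:proofs} proves the three theorems on the fully observed bridge, and Section~\ref{sec:partial} treats partial observation. Section~\ref{sec:orders} proves the estimates of exact order. The Appendix gives the asymptotics of the reference density.

\section{Rarely Switching Diffusions and Their Schr\"odinger Bridge}\label{sec:main}

\subsection{Preliminaries}

Fix $T>0$ and $m\ge2$. For $\delta\in(0,1)$, the reference \eqref{eq:model} is started from $\rho$. The following assumption is in force throughout.

\begin{assumption}\label{ass:ref}
The matrices $\sigma_i$ are constant and invertible, and the drifts $b_i$ are bounded and measurable. There is a strongly connected directed graph $G$ on $\I$ such that $\lambda_{ij}$ is measurable, bounded and bounded away from zero if $(i,j)$ is an arc of $G$, and $\lambda_{ij}=0$ otherwise.
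\end{assumption}

Put $a_i=\sigma_i\sigma_i^\top$. As in \cite{EKRW}, $\bar\rho(i)$ is the mass of regime $i$ under $\rho$ and $\hat\rho_i$ is the conditional law of the position, and likewise for $\mu$. We always assume that these masses are positive, and that the conditional laws have bounded densities and finite second moments. For $z=(x,i)$ and $w=(y,j)$ we write $f(z)=f_i(x)$ and $f(z,w)=f_{ij}(x,y)$.

Let $r^\delta(z,w)$ be the transition density of the reference from time $0$ to time $T$, and let $r^{*,\delta}$ be the contribution of the paths that switch at least once. By estimate \eqref{eq:kernel} of the Appendix, $-\log r^\delta$ is bounded below and grows at most quadratically. By \cite[Theorem 4.2]{Nutz}, there is then a unique coupling of $\rho$ and $\mu$ of the form
\begin{equation}\label{eq:pi}
\pi^\delta(dz,dw)=f(z)\,r^\delta(z,w)\,g(w)\,\rho(dz)\,\mu(dw).
\end{equation}
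Moreover $\log f\in L^1(\rho)$, $\log g\in L^1(\mu)$, and $\pi^\delta$ solves the static Schr\"odinger problem. The bridge is $Q^\delta=\int P^\delta(\,\cdot\mid Z_0=z,Z_T=w)\,\pi^\delta(dz,dw)$, so
\begin{equation}\label{eq:q}
q(\delta)=\int\frac{r^{*,\delta}}{r^\delta}\,d\pi^\delta .
\end{equation}

\paragraph{Sinkhorn iteration.}
The algorithm alternates the updates
\[
f^{n+1}=\Bigl(\int r^\delta(\cdot,w)g^n(w)\,\mu(dw)\Bigr)^{-1},\qquad
g^{n+1}=\Bigl(\int r^\delta(z,\cdot)f^{n+1}(z)\,\rho(dz)\Bigr)^{-1}.
\]
Let $Kh(z)=\mathbb E_{\pi^\delta}[h(Z_T)\mid Z_0=z]$. The map $\log g^n\mapsto\log g^{n+1}$ has derivative $K^*K$ at its fixed point (see \cite{Knight} for matrices). Modulo constants, the linearized iteration therefore contracts in $L^2(\mu)$ by exactly the factor $1-\gap(\delta)$, where
\begin{equation}\label{eq:gap}
\gap(\delta):=\inf_{u,h}\frac{\mathcal E(u,h)}{\Var_\mu(h)},\qquad
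\mathcal E(u,h):=\int\bigl(u(z)-h(w)\bigr)^2\,\pi^\delta(dz,dw).
\end{equation}
The infimum runs over bounded $u$ and $h$ with $\Var_\mu(h)>0$.

\subsection{Notations}

\noindent\textbf{Notation 1.} We put $N=\log(1/\delta)$. The image of $\pi^\delta$ under $(x,y)\mapsto(x,y)/\sqrt N$, with the regimes unchanged, is denoted by $\check\pi^\delta$. The constants in $\lesssim$ and $\asymp$ do not depend on $\delta$, which is taken small.

\medskip\noindent\textbf{Notation 2.} A \emph{route} $\omega\colon i\to j$ is a walk $(i_0,\dots,i_\ell)$ in $G$ with $i_0=i$ and $i_\ell=j$. Its length is $\ell(\omega)=\ell\ge0$, and $\ell_{ij}$ is the least length of a route from $i$ to $j$. A \emph{tour} is a finite sequence of routes of positive length in which each route ends where the next begins, and the last ends where the first begins. For holding times $t$ in the simplex $\Delta_\ell=\{t\in\R_+^{\ell+1}:\sum_kt_k=T\}$, set
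\[
c_{\omega,t}(x,y)=\frac12(y-x)^\top\Bigl(\sum_kt_ka_{i_k}\Bigr)^{-1}(y-x),\qquad
c_\omega=\min_{t\in\Delta_\ell}c_{\omega,t}.
\]
We write $c_i$ for the cost of the route of length zero at $i$. The limiting costs are
\[
C_{ij}=\min_{\omega\colon i\to j}\bigl(\ell(\omega)+c_\omega\bigr),\qquad
C^*_{ij}=\min_{\omega\colon i\to j,\ \ell(\omega)\ge1}\bigl(\ell(\omega)+c_\omega\bigr).
\]
Since $c_\omega$ depends only on the set of regimes that $\omega$ visits, finitely many routes suffice in these minima.

\medskip\noindent\textbf{Notation 3.} For a function $J(z,w)$ and sets of regimes $A,B$, we put $J[A,B]=\inf\{J_{ij}(x,y):i\in A,\ j\in B,\ x,y\in\R^d\}$, with $\inf\varnothing=\infty$.

\subsection{Main Results for the Fully Observed Bridge}

We first record the compact case for comparison.

\begin{proposition}\label{prop:compact}
If $\rho$ and $\mu$ have compact support and $\bar\rho=\bar\mu$, then $q(\delta)\asymp\delta$ and $\gap(\delta)\asymp\delta$.
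\end{proposition}

\begin{assumption}[Tails of Gaussian order]\label{ass:tails}
As $|x|,|y|\to\infty$, the densities of $\hat\rho_i$ and $\hat\mu_j$ are
\[
\exp\bigl(-U_i(x)+o(|x|^2)\bigr)\quad\text{and}\quad\exp\bigl(-V_j(y)+o(|y|^2)\bigr).
\]
The functions $U_i$ and $V_j$ are continuous, positive off the origin and positively homogeneous of degree two.
\end{assumption}

Finite mixtures of nondegenerate Gaussians satisfy this assumption, as do Gaussian convolutions of compactly supported laws.

\begin{definition}\label{def:bridge}
A \emph{min-plus bridge} is a function $J(z,w)=\varphi(z)+C(z,w)+\psi(w)$, with $\varphi,\psi$ real-valued, such that
\begin{equation}\label{eq:system}
\min_wJ(z,w)=U(z)\quad\text{for all }z,\qquad \min_zJ(z,w)=V(w)\quad\text{for all }w,
\end{equation}
the minima being attained. It is \emph{balanced} if, for all sets of regimes $A$ and $B$,
\begin{equation}\label{eq:balance}
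J[A,B^c]=0\quad\text{if }\bar\rho(A)>\bar\mu(B),\qquad
J[A,B^c]=J[A^c,B]\quad\text{if }\bar\rho(A)=\bar\mu(B).
\end{equation}
\end{definition}

The first theorem places no restriction on the regime masses.

\begin{theorem}[Large deviations in the rare-switching limit]\label{thm:ldp}
Under Assumption~\ref{ass:tails} there is exactly one balanced min-plus bridge $J$. As $\delta\to0$, the measures $\check\pi^\delta$ satisfy the large deviation principle with speed $N$ and continuous good rate function $J$. Moreover,
\[
Q^\delta(I_0=i,\,I_T=j)=\delta^{\gamma_{ij}+o(1)},\qquad q(\delta)=\delta^{\gamma+o(1)},
\]
where $\gamma_{ij}:=\min J_{ij}$ and $\gamma:=\min(J+C^*-C)$.
\end{theorem}

When $\bar\rho=\bar\mu$, the exponent $\gamma$ can be computed from the $m$ problems without switching. By Lemma~\ref{lem:frozen} below, for each $i$ there is a unique pair of \emph{frozen potentials} $\varphi_i^0,\psi_i^0$, vanishing at the origin, such that $\varphi_i^0(x)+c_i(x,y)+\psi_i^0(y)$ has minimum $U_i(x)$ over $y$ and minimum $V_i(y)$ over $x$. Define the \emph{gain} of a route $\omega\colon i\to j$ by
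\begin{equation}\label{eq:gain}
\kappa(\omega):=-\min\bigl\{\varphi_i^0(x)+c_\omega(x,y)+\psi_j^0(y):\ U_i(x)\le1,\ V_j(y)\le1\bigr\}\ \ge0 .
\end{equation}

\begin{theorem}[The switching exponent]\label{thm:exponent}
Let Assumption~\ref{ass:tails} hold and let $\bar\rho=\bar\mu$. Then
\begin{equation}\label{eq:formula}
\gamma=\min_{\text{tours }(\omega_1,\dots,\omega_n)}\
\frac{\sum_k\ell(\omega_k)}{\sum_k\bigl(1+\kappa(\omega_k)\bigr)}\ \in(0,1].
\end{equation}
There are constants $s_i$ such that the potentials of $J$ satisfy
\begin{equation}\label{eq:rigid}
\varphi_i=\varphi_i^0+s_i\ \text{ on }\{U_i\le\gamma\},\qquad
\psi_i=\psi_i^0-s_i\ \text{ on }\{V_i\le\gamma\}.
\end{equation}
Every route $\omega\colon i\to j$ of a minimizing tour satisfies $\ell(\omega)+s_i-s_j=\gamma(1+\kappa(\omega))$, and also $\gamma_{ij}=\gamma$ if $i\ne j$.
\end{theorem}

Thus $\gamma$ depends only on $T$, the graph $G$, the volatilities and the tail profiles $U,V$. It does not depend on the drifts, on the values of the intensities, or on the marginals in any bounded region.

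For the Sinkhorn iteration, let $\Gamma$ be the least number such that the pairs $(i,j)$ with $\gamma_{ij}\le\Gamma$ form a connected bipartite graph on two copies of $\I$.

\begin{theorem}[The linearized Sinkhorn rate]\label{thm:gap}
Let Assumption~\ref{ass:tails} hold and let $b_i$ and $\lambda_{ij}$ be constant. Suppose that each $\hat\rho_i$ and $\hat\mu_j$ has a density $e^{-\Phi}$ with $\Phi\in C^1$ and $\liminf_{|x|\to\infty}x\cdot\nabla\Phi(x)/|x|^2>0$. Then $\gap(\delta)=\delta^{\Gamma+o(1)}$.
\end{theorem}

\begin{remark}
The condition on $\Phi$ holds for the laws listed after Assumption~\ref{ass:tails}. The theorem concerns the iteration linearized at its fixed point. We make no claim about the nonlinear iteration from an arbitrary start.
\end{remark}

For quadratic tail profiles and a common volatility, the gains are explicit.

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:exponent}, let $a_i=\mathrm{Id}$, $U_i(x)=\frac12x^\top\Sigma_i^{-1}x$ and $V_i(y)=\frac12y^\top(\Sigma_i')^{-1}y$. Put
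\[
\mathsf A_i=\Sigma_i^{-1/2}\Bigl(\tfrac T2\,\mathrm{Id}+\bigl(\Sigma_i^{1/2}\Sigma_i'\Sigma_i^{1/2}+\tfrac{T^2}4\,\mathrm{Id}\bigr)^{1/2}\Bigr)\Sigma_i^{-1/2},
\qquad \mathsf B_i=(\mathsf A_i-T\Sigma_i^{-1})^{-1}.
\]
For every route from $i$ to $j$, the function minimized in \eqref{eq:gain} is
\[
S_{ij}(x,y)=\frac1{2T}\bigl(x^\top\mathsf A_ix-2x\cdot y+y^\top\mathsf B_jy\bigr).
\]
\begin{enumerate}
\item If $G$ is complete, then $\gamma=1$ if and only if $\mathsf A_i\succeq\mathsf A_j-T\Sigma_j^{-1}$ for all $i,j$.
\item If the Brenier maps from $\mathcal N(0,\Sigma_i)$ to $\mathcal N(0,\Sigma_i')$ are not all equal, then $\gamma/T$ stays between two positive constants as $T\to0$.
\end{enumerate}
\end{corollary}

By the second statement, an anomalous exponent is the typical case for short horizons.

\begin{example}[Two regimes]\label{ex:two}
Let $d=1$, $m=2$, $\sigma_i=1$, $b_i=0$ and $\lambda_{12}=\lambda_{21}=1$, and let all regime masses be $1/2$. For variances $\alpha>\beta>0$, take
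\[
\hat\rho_1=\hat\mu_2=\mathcal N(0,\alpha),\qquad\hat\rho_2=\hat\mu_1=\mathcal N(0,\beta),
\qquad\tau:=T/2+\sqrt{\alpha\beta+T^2/4}.
\]
Since $\tau(\tau-T)=\alpha\beta$, we have $\mathsf A_1=\mathsf B_2=\tau/\alpha$ and $\mathsf A_2=\mathsf B_1=\tau/\beta>1$. Hence $S_{21}$ is positive definite, and
\begin{equation}\label{eq:S12}
S_{12}(x,y)=\frac{(x-y)^2-\theta(x^2+y^2)}{2T},\qquad\theta:=1-\frac\tau\alpha .
\end{equation}
Routes from $1$ to $2$ have gain $2(\alpha-\tau)_+/T$, and all other gains vanish. Therefore
\[
\gamma=\Gamma=\frac{T}{T+(\alpha-\tau)_+}.
\]
This is less than $1$ exactly when $T<\alpha-\beta$, and it takes every value in $(0,1]$ as $T$ varies. For $(\alpha,\beta,T)=(6,1,1)$ it equals $1/4$.

The switching particles can be located with \eqref{eq:rigid}. Let $T<\alpha-\beta$. Given $(I_0,I_T)=(1,2)$, the pair $(X_0,X_T)/\sqrt N$ concentrates on the two points $\pm\sqrt{2\alpha\gamma}\,(1,1)$. Given $(I_0,I_T)=(2,1)$, it concentrates at the origin.
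\end{example}

In this example a separate argument gives the exact order.

\begin{proposition}\label{prop:order}
In Example~\ref{ex:two},
\[
q(\delta)\asymp
\begin{cases}
\delta,&T>\alpha-\beta,\\
\delta\,(\log(1/\delta))^{1/4},&T=\alpha-\beta,\\
\delta^\gamma\,(\log(1/\delta))^{-1/2},&T<\alpha-\beta.
\end{cases}
\]
\end{proposition}

\begin{example}[Tails can slow the algorithm down]\label{ex:three}
In Example~\ref{ex:two} take $(\alpha,\beta,T)=(6,1,1)$. Add a third Brownian regime with $\hat\rho_3=\hat\mu_3=\mathcal N(0,1/6)$, add the arcs $(1,3)$ and $(3,2)$, and give each regime mass $1/3$. Since $\varphi_i(0)=-\psi_i(0)=s_i$,
\[
J_{ij}(x,y)-(\ell_{ij}+s_i-s_j)=J_{ii}(x,0)+J_{jj}(0,y)-xy\ \ge\ U_i(x)+V_j(y)-xy .
\]
If $i=3$ or $j=3$, the right side is nonnegative, so $\gamma_{ij}=\ell_{ij}+s_i-s_j$. The same computation with the frozen potentials shows that the corresponding gains vanish. The tour $1\to2\to1$ therefore remains optimal, which gives $\gamma_{12}=\gamma_{21}=1/4$ and $s_1-s_2=3/4$. It follows that
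\[
\gamma_{23}=\gamma_{13}+\tfrac14,\qquad\gamma_{31}=\gamma_{32}+\tfrac14,\qquad\gamma_{13}+\gamma_{32}=\tfrac{11}4 .
\]
Condition \eqref{eq:balance} with $A=B=\{3\}$ gives $\gamma_{13}=\gamma_{32}$. Hence $\Gamma=11/8$, and the gap is much smaller than in Proposition~\ref{prop:compact}.
\end{example}

\subsection{Main Result for the Partially Observed Bridge}

Following \cite{EKRW}, we now prescribe $Z_0\sim\rho$ and only $X_T\sim\mu_{\mathrm p}$. The bridge is described by \eqref{eq:pi} and \eqref{eq:q}, with terminal space $\R^d$ and kernels $\sum_jr^\delta_{ij}$ and $\sum_jr^{*,\delta}_{ij}$; see \cite[Section 2.4]{EKRW}. Let $q_{\mathrm p}(\delta)$ be its probability of switching.

Suppose that the $\hat\rho_i$ and $\mu_{\mathrm p}$ satisfy Assumption~\ref{ass:tails} with profiles $U_i$ and $V$. By Lemma~\ref{lem:frozen}, there are unique functions $\varphi_i^0$ and $\psi^0$, vanishing at the origin, such that $\varphi_i^0(x)+c_i(x,y)+\psi^0(y)$ has minimum $U_i(x)$ over $y$ and minimum $V(y)$ over $(x,i)$. Define $\kappa_{\mathrm p}(\omega)$ by \eqref{eq:gain} with these potentials and with $V_j=V$.

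\begin{theorem}[The exponent with a hidden terminal regime]\label{thm:partial}
Under these hypotheses, $q_{\mathrm p}(\delta)=\delta^{\gamma_{\mathrm p}+o(1)}$, where
\[
\gamma_{\mathrm p}=\min_{\ell(\omega)\ge1}\frac{\ell(\omega)}{1+\kappa_{\mathrm p}(\omega)} .
\]
If all the matrices $a_i$ are equal, then $\gamma_{\mathrm p}=1$.
\end{theorem}

Hiding the terminal regime thus removes the anomaly of Example~\ref{ex:two}. With different volatilities an anomaly can persist.

\begin{example}
Let $d=T=1$, $m=2$, $a_1=1$, $a_2=2$, $\hat\rho_1=\hat\rho_2=\mathcal N(0,1)$ and $\mu_{\mathrm p}=\mathcal N(0,35)$. Direct minimization confirms that $\varphi_1^0=5x^2/6$, $\varphi_2^0=3x^2/2$ and $\psi^0=-y^2/5$. Every route of positive length has cost $(y-x)^2/4$. Routes starting in regime $2$ have gain zero. For those starting in regime $1$, the function in \eqref{eq:gain} is $(y-5x)^2/20-x^2/6$, minimized over $x^2\le2$ and $y^2\le70$. Their gain is $1/3$, so $\gamma_{\mathrm p}=3/4$.
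\end{example}

\section{Proofs of Theorems~\ref{thm:ldp}, \ref{thm:exponent} and~\ref{thm:gap}}\label{sec:proofs}

To cover the frozen and the partially observed problems as well, we begin in a slightly wider setting. Let $\I$ and $\I'$ be nonempty finite sets of labels, with positive probability vectors $\bar\rho$ and $\bar\mu$. Put $E=\R^d\times\I$ and $E'=\R^d\times\I'$, and let $U$ on $E$ and $V$ on $E'$ be profiles as in Assumption~\ref{ass:tails}. The cost $C$ on $E\times E'$ is only required to have the following property.
\begin{itemize}
\item[(C)] For each pair of labels, $C_{ij}=\min_{\vartheta\in\Theta_{ij}}k_\vartheta$, where $\Theta_{ij}$ is a compact metric space, and $k_\vartheta(x,y)$ and its gradient in $(x,y)$ are continuous in $(\vartheta,x,y)$.
\end{itemize}
The cost of Notation 2 satisfies (C), with $\vartheta=(\omega,t)$. Definition~\ref{def:bridge} applies without change.

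The \emph{height} of a point of the disjoint union $E\sqcup E'$ is its value under $U$ or $V$. Sublevel sets of the height are compact. Each label has exactly one point of height zero, its \emph{centre}. Given $J=\varphi+C+\psi$, we call $w$ a \emph{partner} of $z$ if $J(z,w)=U(z)$, and $z$ a partner of $w$ if $J(z,w)=V(w)$. A min-plus bridge satisfies
\begin{equation}\label{eq:above}
J(z,w)\ge\max\{U(z),V(w)\}.
\end{equation}
So every point has a partner, and no partner is higher than the point itself. The first lemma shows that some partner is strictly lower. Its proof is a variant of Danskin's argument for differentiating a minimum \cite{Danskin}.

\begin{lemma}[Strict descent]\label{lem:descent}
The potentials of a min-plus bridge are continuous, and every point of positive height has a partner of strictly smaller height.
\end{lemma}

\begin{proof}
On $\{U\le u\}$ we have $U-\varphi=\min_{V(w)\le u}\bigl(C(\cdot,w)+\psi(w)\bigr)$. This is a minimum of an equicontinuous family, so $\varphi$ is continuous. The same holds for $\psi$.

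Let $z=(x,i)$ with $x\ne0$, and put $z_n=((1-1/n)x,i)$. Choose a partner $w_n$ of $z_n$, and $\vartheta_n$ with $C(z_n,w_n)=k_{\vartheta_n}(z_n,w_n)$. Along a subsequence the label of $w_n$ is constant, $w_n\to w$ and $\vartheta_n\to\vartheta$. By continuity, $w$ is a partner of $z$ and $C(z,w)=k_\vartheta(z,w)$.

Suppose that $V(w)=U(z)$. Then $J(z_n,w)\ge V(w)=J(z,w)$. Also $J(z,w_n)\ge U(z)$ and $J(z_n,w_n)=U(z_n)$. Hence
\begin{align*}
U(z)-U(z_n)&\le J(z,w_n)-J(z_n,w_n)+J(z_n,w)-J(z,w)\\
&\le\bigl[k_{\vartheta_n}(z,w_n)-k_{\vartheta_n}(z_n,w_n)\bigr]-\bigl[k_\vartheta(z,w)-k_\vartheta(z_n,w)\bigr].
\end{align*}
The potentials have cancelled in the second line, which is $o(1/n)$ by (C). But $U(z)-U(z_n)\sim2U(z)/n$. This contradiction shows that $V(w)<U(z)$. Points of $E'$ are treated symmetrically.
\end{proof}

Let $D\subset E\sqcup E'$ be compact and nonempty. We say that a pair of continuous functions $(\varphi,\psi)$ \emph{descends on $D$} for the cost $C$ if \eqref{eq:above} holds for $z,w\in D$, and every point of $D$ of positive height has a strictly lower partner in $D$. For two pairs $(\varphi,\psi)$ and $(\varphi',\psi')$, define $v=\varphi-\varphi'$ on $E$ and $v=\psi'-\psi$ on $E'$. Then
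\begin{equation}\label{eq:v}
J(z,w)-J'(z,w)=v(z)-v(w).
\end{equation}

\begin{lemma}[Maximum principle]\label{lem:max}
If both pairs descend on $D$ for the same cost, then the maximum and the minimum of $v$ over $D$ are attained at centres.
\end{lemma}

\begin{proof}
Among the maximizers of $v$ choose one of least height, and suppose that it is not a centre. If it is a point $z\in E$, let $w\in D$ be a strictly lower partner for $J$. Then $J(z,w)=U(z)\le J'(z,w)$, so $v(z)\le v(w)$. If it is a point $w\in E'$, let $z\in D$ be a strictly lower partner for $J'$. Then $J'(z,w)=V(w)\le J(z,w)$, so $v(w)\le v(z)$. In both cases we have found a lower maximizer, a contradiction. For the minimum, exchange the two pairs.
\end{proof}

A min-plus bridge is therefore determined by finitely many constants, the values of its potentials at the centres. We next show that balance fixes them.

\begin{lemma}[Uniqueness]\label{lem:unique}
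There is at most one balanced min-plus bridge.
\end{lemma}

\begin{proof}
Let $J$ and $J'$ be two of them. Let $v^+$ be the largest value of $v$ at a centre, and let $A\subset\I$ and $B\subset\I'$ be the labels of the centres where it is attained. If $(A,B)=(\I,\I')$, then Lemmas~\ref{lem:descent} and~\ref{lem:max}, applied on sublevel sets of the height, show that $v$ is constant. In that case $J=J'$.

Otherwise, let $v^-<v^+$ be the largest value of $v$ at the remaining centres. Put
\[
e=\min\bigl\{J[A,B^c],\ J[A^c,B],\ J'[A,B^c],\ J'[A^c,B]\bigr\}.
\]
The set $A\sqcup B$ is a nonempty proper subset of $\I\sqcup\I'$. So one of $A\times B^c$ and $A^c\times B$ is nonempty, and $e<\infty$.

Let $D_u^+$ be the set of points of height at most $u$ with label in $A\sqcup B$, and let $D_u^-$ consist of the other points of height at most $u$. For $u<e$, a point of $D_u^\pm$ and its partner give $J$ (or $J'$) a value less than $e$, so the partner also lies in $D_u^\pm$. Both pairs thus descend on $D_u^+$ and on $D_u^-$, and Lemma~\ref{lem:max} gives
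\begin{equation}\label{eq:sides}
v=v^+\ \text{ on }D_u^+,\qquad v\le v^-\ \text{ on }D_u^- .
\end{equation}
This also holds for $u=e$: by continuity if $e>0$, and by definition if $e=0$.

We claim that $e=J[A,B^c]$ or $e=J'[A^c,B]$. If $\bar\rho(A)=\bar\mu(B)$, this follows from the second condition in \eqref{eq:balance}. If $\bar\rho(A)>\bar\mu(B)$, then $J[A,B^c]=0$. If $\bar\rho(A)<\bar\mu(B)$, then $\bar\rho(A^c)>\bar\mu(B^c)$ and $J'[A^c,B]=0$. This proves the claim.

By \eqref{eq:above} and continuity, the infimum in question is attained at a pair $(z,w)$ of heights at most $e$. If $e=J[A,B^c]$, then \eqref{eq:v} and \eqref{eq:sides} give $J'(z,w)\le e-v^++v^-<e$. If $e=J'[A^c,B]$, they give $J(z,w)\le e+v^--v^+<e$. Both conclusions contradict the definition of $e$.
\end{proof}

\begin{lemma}[Existence and large deviations]\label{lem:ldp}
For $N>0$, let $\pi^N=e^{-NC^N}\nu^N\otimes\tilde\nu^N$ be probability measures on $E\times E'$. Assume that $\nu^N$ and $\tilde\nu^N$ are locally finite, and that $C^N\to C$ locally uniformly as $N\to\infty$. Assume that the marginals of $\pi^N$ have label masses $\bar\rho$ and $\bar\mu$, and satisfy large deviation principles with speed $N$ and rate functions $U$ and $V$. Then a balanced min-plus bridge $J$ exists, and $\pi^N$ satisfies the large deviation principle with speed $N$ and good rate function $J$.
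\end{lemma}

\begin{proof}
The marginals are exponentially tight, and hence so is $(\pi^N)$. By \cite[Lemma 4.1.23]{DZ}, every sequence $N\to\infty$ has a subsequence along which the large deviation principle holds with some good rate function $J$. By Lemma~\ref{lem:unique}, it suffices to show that every such $J$ is a balanced min-plus bridge. The contraction principle gives \eqref{eq:system}, with attained minima.

Let $B_z$ be the ball of radius $\varepsilon$ around $z$ within its label. The value $J(z,w)$ is the limit as $\varepsilon\to0$ of both the upper and the lower limit in $N$ of $-N^{-1}\log\pi^N(B_z\times B_w)$; see \cite[Theorem 4.1.18]{DZ}. Moreover,
\[
\pi^N(B_z\times B_w)=\nu^N(B_z)\,\tilde\nu^N(B_w)\,e^{-N(C(z,w)+o(1))},
\]
where the error vanishes as $N\to\infty$ and then $\varepsilon\to0$. Multiply these formulas for $(z,w)$ and $(z',w')$, and compare with the product for $(z,w')$ and $(z',w)$. This gives the identity
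\[
(J-C)(z,w)+(J-C)(z',w')=(J-C)(z,w')+(J-C)(z',w)
\]
in $(-\infty,\infty]$. Given $z$ and $w$, we can choose $w'$ and $z'$ by \eqref{eq:system} so that the right side is finite. Hence $J$ is finite everywhere. Fixing $(z',w')$ now shows that $J-C$ has the form $\varphi(z)+\psi(w)$.

Finally, let $\pi^N[A,B]$ be the probability that the labels lie in $A\times B$. This event is open and closed, so $-N^{-1}\log\pi^N[A,B]\to J[A,B]$. The identity
\[
\pi^N[A,B^c]-\pi^N[A^c,B]=\bar\rho(A)-\bar\mu(B)
\]
then yields \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
By Assumption~\ref{ass:tails} and Laplace's method, the marginals of $\check\pi^\delta$ satisfy large deviation principles with rate functions $U$ and $V$. By \eqref{eq:pi} and Lemma~\ref{lem:kernel}, $\check\pi^\delta$ has the form required in Lemma~\ref{lem:ldp}. Here $f\rho$ and $g\mu$ are locally finite because $r^\delta$ is locally bounded away from zero. Lemmas~\ref{lem:descent}, \ref{lem:unique} and~\ref{lem:ldp} give every assertion except the one about $q(\delta)$.

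By \eqref{eq:q} and Lemma~\ref{lem:kernel}, $q(\delta)=\int e^{-NF_N}d\check\pi^\delta$, where $F_N\ge0$ and $F_N\to C^*-C$ locally uniformly. Exponential tightness and Varadhan's lemma give $-N^{-1}\log q(\delta)\to\min(J+C^*-C)$.
\end{proof}

\begin{lemma}[Frozen potentials]\label{lem:frozen}
Suppose that $\I'$ has one element and $C((x,i),y)=c_i(x,y)$. Then there is exactly one min-plus bridge. Its potentials can be chosen to vanish at all centres, and they are then unique and positively homogeneous of degree two.
\end{lemma}

\begin{proof}
With one terminal label, \eqref{eq:balance} follows from \eqref{eq:system}, so Lemma~\ref{lem:unique} gives uniqueness. For existence, take the entropic optimal coupling for the cost $C$ between marginals with tail profiles $U$ and $V$, and rescale it by $1/\sqrt N$. Since $C$ is homogeneous of degree two, Lemma~\ref{lem:ldp} applies with $C^N=C$.

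The partner of each centre of $E$ is the centre of $E'$. Hence $\varphi_i(0)+\psi(0)=0$ for every $i$, and we can normalize $\psi(0)=0$. For $t>0$, the pair $(t^{-2}\varphi(t\,\cdot),t^{-2}\psi(t\,\cdot))$ solves the same system with the same normalization, so it equals $(\varphi,\psi)$.
\end{proof}

Taking $\I=\{i\}$ in this lemma gives the potentials used in \eqref{eq:gain}.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
\emph{Step 1: every flow lies on a cycle.} Let $i\ne j$. We claim that $(i,j)$ belongs to a cycle of distinct regimes all of whose consecutive pairs $(k,l)$ satisfy $\gamma_{kl}\le\gamma_{ij}$. Let $A$ be the set of regimes reachable from $j$ through such pairs. If $i\notin A$, then $J[A^c,A]\le\gamma_{ij}<J[A,A^c]$, which contradicts \eqref{eq:balance}. This proves the claim.

Suppose that $\gamma_{ij}=0$. By \eqref{eq:above}, $J_{kl}(0,0)=0$ for every pair of this cycle. Summing over the cycle and regrouping the potentials gives
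\[
0=\sum J_{kl}(0,0)=\sum J_{kk}(0,0)+\sum\ell_{kl}>0,
\]
which is absurd. So $\gamma_{ij}>0$ for all $i\ne j$. The partner of the initial centre of regime $i$ is therefore its terminal centre, and we may put $s_i:=\varphi_i(0)=-\psi_i(0)$.

\emph{Step 2: proof of \eqref{eq:rigid}.} If $J(z,w)<\gamma$, then $C(z,w)<C^*(z,w)$. In that case $z$ and $w$ have the same regime $i$, and $C(z,w)=c_i(x,y)$. Also $c_i\ge C_{ii}$ everywhere. By Lemma~\ref{lem:descent}, for $u<\gamma$ the pair $(\varphi_i,\psi_i)$ therefore descends on $\{U_i\le u\}\sqcup\{V_i\le u\}$ for the cost $c_i$. So does $(\varphi_i^0,\psi_i^0)$. Their difference $v$ equals $s_i$ at both centres, and by Lemma~\ref{lem:max} it equals $s_i$ on the whole set. Letting $u\uparrow\gamma$ gives \eqref{eq:rigid}. (If $\gamma$ were zero, \eqref{eq:rigid} would hold by the definition of $s_i$.)

\emph{Step 3: the formula.} For a route $\omega\colon i\to j$ of positive length, let $\gamma_\omega$ be the minimum of
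\[
J_\omega(x,y):=\varphi_i(x)+\ell(\omega)+c_\omega(x,y)+\psi_j(y)\ \ge J_{ij}(x,y).
\]
Then $\gamma=\min_\omega\gamma_\omega$, and $\gamma_{ij}=\min_{\omega\colon i\to j}\gamma_\omega$ for $i\ne j$. By \eqref{eq:rigid} and homogeneity,
\begin{equation}\label{eq:route}
\gamma\le\gamma_\omega\le\min_{U_i\le\gamma,\ V_j\le\gamma}J_\omega
=\ell(\omega)+s_i-s_j-\gamma\kappa(\omega).
\end{equation}
Call $\omega$ critical if $\gamma_\omega=\gamma$. For a critical route, \eqref{eq:above} shows that the minimizers of $J_\omega$ have heights at most $\gamma$. So equality holds throughout \eqref{eq:route} if and only if $\omega$ is critical.

Sum \eqref{eq:route} over a tour. The constants $s_i$ cancel, and we get
\[
\gamma\sum_k\bigl(1+\kappa(\omega_k)\bigr)\le\sum_k\ell(\omega_k),
\]
with equality exactly when all routes of the tour are critical. Such a tour exists. Indeed, take a critical route $\omega\colon i\to j$. If $i=j$, it is a tour by itself. If $i\ne j$, then $\gamma_{ij}=\gamma$, and each pair of the cycle from Step 1 is joined by a critical route. This proves the formula in \eqref{eq:formula}, the positivity of $\gamma$, and the last assertion of the theorem. A cycle of $G$, viewed as a tour of routes of length one, shows that $\gamma\le1$.
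\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The matrices are those of the Gaussian entropic coupling \cite{JMPC}. From their definition, $\mathsf B_i\succ0$, $\mathsf A_i-\mathsf B_i^{-1}=T\Sigma_i^{-1}$ and $\mathsf A_i\Sigma_i\mathsf A_i-T\mathsf A_i=\Sigma_i'$. Hence
\[
\mathsf B_i-\mathsf A_i^{-1}=T(\mathsf A_i\Sigma_i\mathsf B_i^{-1})^{-1}=T(\Sigma_i')^{-1}.
\]
So $S_{ii}$ has partial minima $U_i$ and $V_i$, which identifies the frozen potentials. All routes have cost $|x-y|^2/2T$, and the formula for $S_{ij}$ follows.

The common gain $\kappa_{ij}$ of the routes from $i$ to $j$ vanishes exactly when $S_{ij}\ge0$, that is, when $\mathsf A_i\succeq\mathsf B_j^{-1}$. If all gains vanish, then $\gamma=1$. If $\kappa_{ij}>0$ and $G$ is complete, the tour $i\to j\to i$ gives $\gamma<1$. This proves the first statement.

As $T\to0$, both $\mathsf A_i$ and $\mathsf B_i^{-1}$ tend to the matrix $\mathsf M_i$ of the Brenier map. So $T\kappa_{ij}$ has a finite limit, which is positive when $\mathsf M_i\not\succeq\mathsf M_j$. Such a pair exists unless all $\mathsf M_i$ agree. Finally, \eqref{eq:formula} gives $(1+\max\kappa_{ij})^{-1}\le\gamma\le2m/\max\kappa_{ij}$.
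\end{proof}

For Theorem~\ref{thm:gap} we reduce the quotient \eqref{eq:gap} to functions of the regime, as is usual for decomposable Markov chains \cite{JSTV}. Write $\bar u$ and $\bar h$ for the regime-wise means of $u$ under $\rho$ and of $h$ under $\mu$.

\begin{lemma}\label{lem:reduce}
Under the hypotheses of Theorem~\ref{thm:gap}, all bounded $u$ and $h$ satisfy
\[
\|u-\bar u\|^2_{L^2(\rho)}+\|h-\bar h\|^2_{L^2(\mu)}\lesssim\mathcal E(u,h).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a weighted Poincar\'e inequality.} We use the Lyapunov argument of \cite{BBCG}. Let $\nu=e^{-\Phi}dx$ be one of the conditional laws, let $\zeta(x)=x/(1+|x|^2)$, and let $F$ be bounded and $C^1$. On any ball centred at the origin the field $F^2\zeta e^{-\Phi}$ has nonnegative outward flux, so over such a ball
\[
\int F^2(\zeta\cdot\nabla\Phi-\operatorname{div}\zeta)\,d\nu\le2\int F\,\zeta\cdot\nabla F\,d\nu .
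\]
The factor in parentheses is continuous, and it exceeds a positive constant outside a fixed ball $B$. Young's inequality therefore gives $\int F^2d\nu\lesssim\int|\zeta|^2|\nabla F|^2d\nu+\int_BF^2d\nu$, with the first two integrals over $\R^d$. Subtract from $F$ its average over $B$ and use the Poincar\'e inequality of $B$. We obtain
\begin{equation}\label{eq:wp}
\Var_\nu(F)\lesssim\int\frac{|\nabla F|^2}{1+|x|^2}\,d\nu .
\end{equation}

\emph{Step 2: conditional moments.} Given the regime path, $X_T-X_0$ is Gaussian with bounded mean and with covariance in a compact set of positive definite matrices. Thus $r^\delta_{ij}$ is a mixture of such Gaussian densities, and
\begin{equation}\label{eq:score}
|\nabla\log r^\delta_{ij}(x,y)|\lesssim1+|x|+|y| .
\end{equation}
Let $K_z\propto r^\delta(z,\cdot)g\mu$ be the conditional law of $Z_T$ given $Z_0=z$. Choose $\eta>0$ with $\int e^{2\eta|y|^2}d\mu<\infty$. The unit ball of regime $i$ has positive $\rho$-mass, so it contains a point $z'$ with $\int e^{2\eta|y|^2}dK_{z'}\lesssim1$.

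For $z=(x,i)$ we have $K_z=e^\Xi K_{z'}/\int e^\Xi dK_{z'}$, where $\Xi=\log r^\delta(z,\cdot)-\log r^\delta(z',\cdot)$. By \eqref{eq:score}, $|\Xi|\le\eta|y|^2+O(1+|x|^2)$. Jensen's inequality bounds the denominator below by $e^{-O(1+|x|^2)}$. Hence $\int e^{\eta|y|^2}dK_z\le e^{O(1+|x|^2)}$, and a second use of Jensen's inequality gives
\[
\int|y|^2\,dK_z\lesssim1+|x|^2 .
\]

\emph{Step 3: conclusion.} These bounds justify differentiation under the integral sign, and $\nabla Kh(z)=\operatorname{Cov}_{K_z}(h,\nabla_x\log r^\delta)$. Therefore $|\nabla Kh(z)|^2\lesssim(1+|x|^2)\Var_{K_z}(h)$. By \eqref{eq:wp},
\[
\|Kh-\overline{Kh}\|^2_{L^2(\rho)}\lesssim\int\Var_{K_z}(h)\,\rho(dz).
\]
Since $\mathcal E(u,h)=\|u-Kh\|^2_{L^2(\rho)}+\int\Var_{K_z}(h)\,\rho(dz)$, the bound for $u-\bar u$ follows. Exchanging the two endpoints gives the bound for $h-\bar h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
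By Lemma~\ref{lem:reduce} and the triangle inequality,
\[
\sum_{i,j}Q^\delta(I_0=i,I_T=j)\,(\bar u_i-\bar h_j)^2=\mathcal E(\bar u,\bar h)\lesssim\mathcal E(u,h).
\]
By Theorem~\ref{thm:ldp}, the weights are at least $\delta^{\Gamma+o(1)}$ on the edges of a connected bipartite graph. Hence
\[
\Var_\mu(h)=\|h-\bar h\|^2_{L^2(\mu)}+\Var_\mu(\bar h)\le\delta^{-\Gamma+o(1)}\,\mathcal E(u,h),
\]
uniformly in $u$ and $h$. This is the lower bound on the gap.

If $\Gamma=0$, the upper bound is $\gap(\delta)\le1$. If $\Gamma>0$, the graph of pairs with $\gamma_{ij}<\Gamma$ is disconnected. Let $A\sqcup B$ be one of its components. Every vertex lies on an edge with $\gamma_{ij}=0$, so $B$ is neither empty nor all of $\I$. The indicators $u$ of $A$ and $h$ of $B$ then satisfy $\Var_\mu(h)\asymp1$ and $\mathcal E(u,h)\le\delta^{\Gamma+o(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:partial}}\label{sec:partial}

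We use the setting of Section~\ref{sec:proofs} with a single terminal label. The costs are now $C_i=\min_jC_{ij}$ and $C_i^*=\min_jC_{ij}^*$, and $C$ satisfies (C).

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
The proof of Theorem~\ref{thm:ldp} gives a min-plus bridge $J=\varphi+C+\psi$ such that $q_{\mathrm p}(\delta)=\delta^{e+o(1)}$, where $e=\min(J+C^*-C)$. Each centre of $E$ has the terminal centre as its partner. So we can normalize $\varphi$ and $\psi$ to vanish at all centres.

We have $C_i\le c_i$, with equality wherever $J<e$. For $u<e$, the pair $(\varphi,\psi)$ therefore descends, for the frozen cost $(c_i)_i$, on the set of points of height at most $u$. By Lemma~\ref{lem:max} and continuity, it agrees with $(\varphi^0,\psi^0)$ at heights at most $e$. As in \eqref{eq:route}, every route of positive length then satisfies $e\le\ell(\omega)-e\,\kappa_{\mathrm p}(\omega)$, with equality for a route that attains the minimum defining $e$. Hence $e=\gamma_{\mathrm p}$.

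If all $a_i$ are equal, then $c_\omega=c_i$ for every route. Since $\varphi_i^0+c_i+\psi^0\ge0$, all gains vanish and $\gamma_{\mathrm p}=1$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:compact} and~\ref{prop:order}}\label{sec:orders}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
By \eqref{eq:kernel}, on the supports we have $r^\delta_{ij}\asymp\delta^{\ell_{ij}}$ and $r^{*,\delta}_{ii}\lesssim\delta^2$. The Schr\"odinger system then shows that $f_i\asymp F_i$ and $g_j\asymp G_j$ for some numbers $F_i,G_j$ depending on $\delta$. With $p_{ij}=Q^\delta(I_0=i,I_T=j)$, this gives
\[
\pi^\delta_{ij}\asymp p_{ij}\,\hat\rho_i\otimes\hat\mu_j,\qquad p_{ij}\asymp F_iG_j\,\delta^{\ell_{ij}} .
\]
Along any cycle of $n\ge2$ distinct regimes, it follows that
\begin{equation}\label{eq:cycle}
\prod p_{kl}\asymp\delta^{\sum\ell_{kl}}\prod p_{kk}\lesssim\delta^n .
\end{equation}
Since $\bar\rho=\bar\mu$, the off-diagonal entries $p_{ij}$ form a circulation, which is a sum of at most $m^2$ constant flows along cycles. On one of these cycles every entry is at least $m^{-2}\max_{i\ne j}p_{ij}$. So \eqref{eq:cycle} gives $p_{ij}\lesssim\delta$ for $i\ne j$, and hence $p_{ii}\asymp1$. Each arc of $G$ lies on a cycle of $G$, along which the product in \eqref{eq:cycle} is now $\asymp\delta^n$. Thus $p_{ij}\asymp\delta$ on every arc, and $q(\delta)\asymp\delta$.

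Finally,
\[
\mathcal E(u,h)\asymp\sum_{i,j}p_{ij}\bigl[\Var_{\hat\rho_i}(u_i)+\Var_{\hat\mu_j}(h_j)+(\bar u_i-\bar h_j)^2\bigr]\gtrsim\delta\Var_\mu(h).
\]
Taking for $u$ and $h$ the indicator of one regime gives $\gap(\delta)\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Here $r^\delta_{ij}$ is proportional to $\varepsilon^{\mathbf 1_{i\ne j}}e^{-(x-y)^2/2T}$, where $\varepsilon=\tanh(\delta T)\asymp\delta$, and $r^{*,\delta}_{ii}/r^\delta_{ii}\lesssim\delta^2$. So it suffices to estimate $p:=Q^\delta(I_0\ne I_T)$.

\emph{Step 1: the entropy saved by switching.} Let $\pi^0$ and $R$ have Lebesgue densities $k\mathbf 1_{i=j}e^{-S_{ij}}$ and $k\mathbf 1_{i\ne j}e^{-S_{ij}}$, where the constant $k$ makes $\pi^0$ a probability measure. Then $\pi^0$ is a coupling of $\rho$ and $\mu$. Put $R_\varepsilon=\pi^0+\varepsilon R$ and
\[
\mathcal D(\varepsilon):=-\inf_\pi\int\log\frac{d\pi}{dR_\varepsilon}\,d\pi,
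\]
where $\pi$ runs over the absolutely continuous couplings of $\rho$ and $\mu$.

Call $\xi$ separable if $\xi(z,w)=v(z)-v'(w)$ with $v\in L^1(\rho)$ and $v'\in L^1(\mu)$. A separable function has the same integral under all couplings. By \eqref{eq:pi}, $\pi^\delta=e^{\xi^*}R_\varepsilon$ with $\xi^*$ separable. Use the inequality $t\log t\ge t\xi+t-e^\xi$, which is an equality at $t=e^\xi$. It shows that $\pi^\delta$ attains the infimum, and that
\begin{equation}\label{eq:dual}
\mathcal D(\varepsilon)=\min_{\xi\text{ separable}}\Bigl\{\int(e^\xi-1-\xi)\,d\pi^0+\varepsilon\int e^\xi\,dR\Bigr\},
\end{equation}
with the minimum at $\xi^*$. At $\xi^*$ the second term equals $p$, so $p\le\mathcal D(\varepsilon)$. Using $\pi^\delta$ as a competitor for the parameter $\varepsilon/n$ gives $\mathcal D(\varepsilon)-\mathcal D(\varepsilon/n)\le p\log n$. It therefore suffices to prove the claimed orders for $\mathcal D$. Indeed, they imply $\mathcal D(\varepsilon/n)\le\mathcal D(\varepsilon)/2$ for a large fixed $n$ and small $\varepsilon$, and then $p\asymp\mathcal D(\varepsilon)$.

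\emph{Step 2: the scale.} For $L\ge1$, put $\chi(L)=L^{-1}e^{-L^2/2\alpha}$ and $\Lambda(L)=R_{12}([-L,L]^2)$. The three cases of the proposition are $\theta<0$, $\theta=0$ and $\theta>0$ in \eqref{eq:S12}. In these cases, respectively,
\[
\Lambda(L)\asymp1,\qquad\Lambda(L)\asymp L,\qquad\Lambda(L)\asymp L^{-2}e^{\theta L^2/T}.
\]
In each case we also have the following two bounds.
\begin{itemize}
\item[(a)] $\int\exp\bigl(-[(x^2-L^2)_++(y^2-L^2)_+]/T\bigr)\,dR_{12}\lesssim\Lambda(L)$.
\item[(b)] The restriction of $R_{12}$ to $[-L,L]^2$ has marginal densities $\lesssim L\Lambda(L)$.
\end{itemize}
For $\theta\le0$, all these estimates are immediate from \eqref{eq:S12}. For $0<\theta<1$, the upper bounds follow by dropping the term $(x-y)^2$, and the lower bound on $\Lambda$ by restricting to $[L-1/L,L]^2$.

Choose $L$ so that $\chi(L)=\varepsilon\sqrt{\Lambda(L)}$. Then $L\asymp\sqrt{\log(1/\varepsilon)}$. In the three cases $\chi(L)$ is of order $\varepsilon$, $\varepsilon L^{1/2}$ and $\varepsilon^\gamma/L$, the last because $1/\gamma=1+\alpha\theta/T$. It remains to show that $\mathcal D(\varepsilon)\asymp\chi(L)$.

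\emph{Step 3: the upper bound.} In \eqref{eq:dual} take
\[
\xi_{ij}(x,y)=t_i-t_j-\bigl[(x^2-L^2)_+\mathbf 1_{i=1}+(y^2-L^2)_+\mathbf 1_{j=2}\bigr]/T,
\qquad e^{t_1-t_2}=\Lambda(L)^{-1/2}.
\]
Since $\xi\le0$ when $i=j$, the first term is at most $\int|\xi|\,d\pi^0\lesssim\chi(L)$. The measure $R_{21}$ is finite, so by (a) the second term is $\lesssim\varepsilon\sqrt{\Lambda(L)}=\chi(L)$.

\emph{Step 4: the lower bound.} Write $\xi^*=v-v'$, and let $t_i$ be a median of $v_i$ under $\hat\rho_i$. Let $u$ and $u'$ be the truncations of $v_i-t_i$ and $v_i'-t_i$ to $[-1,1]$. The law $2\pi^0_{ii}$ is a nondegenerate Gaussian, so its maximal correlation is less than one \cite{Gebelein}. Since $u$ has median zero,
\[
\int u^2\,d\hat\rho_i\le2\Var_{\hat\rho_i}(u)\lesssim\int(u-u')^2\,d\pi^0_{ii}
\lesssim\int(e^{\xi^*}-1-\xi^*)\,d\pi^0\le\mathcal D(\varepsilon).
\]
The same bound follows for $\int (u')^2d\hat\mu_i$. So the exceptional sets $\{|v_i-t_i|>1\}$ and $\{|v_i'-t_i|>1\}$ have probability $\lesssim\mathcal D(\varepsilon)$.

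Suppose that $\mathcal D(\varepsilon)\le c_0\chi(L)$, with $c_0$ a small constant; otherwise there is nothing to prove. On $[-L,L]$ the density of $\mathcal N(0,\alpha)$ is $\gtrsim L\chi(L)$. The exceptional sets of $v_1$ and $v_2'$ therefore meet $[-L,L]$ in Lebesgue measure $\lesssim c_0/L$. By (b), if $c_0$ is small enough, removing them leaves $R_{12}$ a mass of at least $\Lambda(L)/2$. Since $R_{21}$ is finite and absolutely continuous and $\mathcal D(\varepsilon)\to0$, removing the other two exceptional sets leaves at least half of its mass. Consequently
\[
\mathcal D(\varepsilon)\ge\varepsilon\int e^{\xi^*}dR\gtrsim\varepsilon\bigl(e^{t_1-t_2}\Lambda(L)+e^{t_2-t_1}\bigr)
\ge2\varepsilon\sqrt{\Lambda(L)}=2\chi(L).\qedhere
\]
\end{proof}

\appendix
\section{Proof of the Asymptotics of the Reference Density}

Let $r^\delta_\omega(x,y)$ be the density of $X_T$, for the reference started at $(x,i_0)$, on the event that the sequence of visited regimes is $\omega=(i_0,\dots,i_\ell)$. Then $r^\delta_{ij}$ is the sum of $r^\delta_\omega$ over all routes from $i$ to $j$, and $r^{*,\delta}_{ij}$ is the sum over those of positive length. For $\ell=0$, integration over $\Delta_\ell$ means evaluation at $t_0=T$.

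\begin{lemma}\label{lem:kernel}
There are versions of these densities and a constant $M$, independent of $\delta$ and $\omega$, such that
\begin{equation}\label{eq:kernel}
\Bigl|\log r^\delta_\omega(x,y)-\log\Bigl(\delta^\ell\int_{\Delta_\ell}e^{-c_{\omega,t}(x,y)}\,dt\Bigr)\Bigr|
\le M\bigl(1+\ell+|x-y|\bigr).
\end{equation}
Moreover, locally uniformly in $(x,y)$ as $\delta\to0$,
\[
-\tfrac1N\log r^\delta_{ij}(\sqrt Nx,\sqrt Ny)\to C_{ij}(x,y),\qquad
-\tfrac1N\log r^{*,\delta}_{ij}(\sqrt Nx,\sqrt Ny)\to C^*_{ij}(x,y).
\]
\end{lemma}

\begin{proof}
The route $\omega$ and the holding times $t$ determine a regime path $\iota(s)$. Let $X$ solve $dX_s=\sigma_{\iota(s)}dW_s$ with $X_0=x$. The density $n_{\omega,t}(x,y)$ of $X_T$ is within a constant factor of $e^{-c_{\omega,t}(x,y)}$. By Girsanov's theorem,
\[
r^\delta_\omega(x,y)=\delta^\ell\int_{\Delta_\ell}n_{\omega,t}(x,y)\,
\mathbb E\bigl[\Pi\,e^{\mathcal G}\bigm|X_T=y\bigr]\,dt .
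\]
Here $\Pi$ is the product of the intensities $\lambda$ at the $\ell$ jump times and of the survival factor $\exp(-\delta\int_0^T\sum_j\lambda_{\iota(s)j}(s,X_s)\,ds)$. Thus $|\log\Pi|\lesssim1+\ell$. The exponent is
\[
\mathcal G=\int_0^T(a^{-1}b)\cdot dX_s-\frac12\int_0^Tb\cdot a^{-1}b\,ds,
\]
with the coefficients evaluated at $(s,X_s,\iota(s))$.

Put $H_s=\int_s^Ta_{\iota(u)}\,du$. Given $X_T=y$, the process $X$ has the same volatility and has drift $a_{\iota(s)}H_s^{-1}(y-X_s)$. The vector $y-X_s$ is Gaussian with mean $H_sH_0^{-1}(y-x)$ and covariance at most $H_s$. The time integral of the norm of the drift is therefore
\[
\lesssim|x-y|+\int_0^T\frac{|Y_s|}{\sqrt{T-s}}\,ds,
\]
where the $Y_s$ are centred Gaussian vectors with bounded covariances. By Jensen's inequality, each exponential moment of the last integral is bounded uniformly in $\omega$ and $t$. The martingale part of $\mathcal G$ has bounded quadratic variation. By the Cauchy--Schwarz inequality, $\mathbb E[e^{\pm\mathcal G}\mid X_T=y]\le e^{O(1+|x-y|)}$. The product of these two conditional expectations is at least one, so both are also at least $e^{-O(1+|x-y|)}$. This proves \eqref{eq:kernel}.

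For a fixed route, \eqref{eq:kernel} and Laplace's method give
\[
-\tfrac1N\log r^\delta_\omega(\sqrt Nx,\sqrt Ny)\to\ell(\omega)+c_\omega(x,y)
\]
locally uniformly. There are at most $m^\ell$ routes of length $\ell$ from a given regime, and $\Delta_\ell$ has volume $T^\ell/\ell!$. So for $(x,y)$ in a compact set, the routes longer than $n$ contribute at most $e^{-N(n+1)+O(\sqrt N)}$ in total. Choosing $n$ larger than the maximum of $C^*$ on that set gives both limits.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux and A.~Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13, 2008.
\bibitem{BGN} E.~Bernton, P.~Ghosal and M.~Nutz. Entropic optimal transport: geometry and large deviations. \emph{Duke Math. J.} 171, 2022.
\bibitem{CCGT} A.~Chiarini, G.~Conforti, G.~Greco and L.~Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.
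\bibitem{CSM} R.~Cominetti and J.~San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Program.} 67, 1994.
\bibitem{Danskin} J.~M.~Danskin. The theory of max-min, with applications. \emph{SIAM J. Appl. Math.} 14, 1966.
\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
\bibitem{Eckstein} S.~Eckstein. Hilbert's projective metric for functions of bounded growth and exponential convergence of Sinkhorn's algorithm. arXiv:2311.04041.
\bibitem{EKRW} K.~Eichinger, A.~Kazeykina, Z.~Ren and H.~Wang. Exponential convergence of the Sinkhorn algorithm for the Schr\"odinger bridge with regime switching. arXiv:2607.19176.
\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell. \emph{Random Perturbations of Dynamical Systems}. Third edition, Springer, 2012.
\bibitem{Gebelein} H.~Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 1941.
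\bibitem{Huang} H.~Huang. When are lifted Schr\"odinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds. arXiv:2612.19588.
\bibitem{JMPC} H.~Janati, B.~Muzellec, G.~Peyr\'e and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{NeurIPS}, 2020.
\bibitem{JSTV} M.~Jerrum, J.-B.~Son, P.~Tetali and E.~Vigoda. Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem{Kato} K.~Kato. Large deviations for dynamical Schr\"odinger problems. arXiv:2402.05100.
\bibitem{Knight} P.~A.~Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{Leonard} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
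\bibitem{NN} V.~Nilsson and P.~Nyquist. A weak convergence approach to the large deviations of the dynamic Schr\"odinger problem. arXiv:2511.14757.
\bibitem{Nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.
\bibitem{NW} M.~Nutz and J.~Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields} 184, 2022.
\bibitem{RSS} U.~G.~Rothblum, H.~Schneider and M.~H.~Schneider. Scaling matrices to prescribed row and column maxima. \emph{SIAM J. Matrix Anal. Appl.} 15, 1994.
\bibitem{SS} H.~Schneider and M.~H.~Schneider. Max-balancing weighted directed graphs and matrix scaling. \emph{Math. Oper. Res.} 16, 1991.
\bibitem{Wang} G.~Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.
\bibitem{ZC} A.~Zlotchevski and L.~Chen. The Schr\"odinger bridge problem for jump diffusions with regime switching. arXiv:2511.06079.
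\end{thebibliography}

\end{document}
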